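# Score-Based Models with Independent Lévy Noise Recombine Their Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under small Gaussian noise, a finite training set has one mode per training point, so a perfectly learned score can only memorize. We show that this fails for α-stable noise with independent components, the noise of the Lévy-Itō Model (LIM), and we determine what happens instead. For every finite training set and all small noise levels, the modes correspond exactly to the *recombinants*: the points that inherit each coordinate from one of their Hamming-nearest training points. For generic data, their number is an explicit sum over the divisors of the dimension $d$. For two antipodal binary points and even $d$, the number of modes jumps from $2$ to $2+\binom{d}{d/2}$ at an explicit noise level of order $d^{-1/2}$. With the exact Lévy score, the stochastic sampler of LIM outputs every recombinant with positive probability, and asymptotically nothing else as its score coefficient grows. We also determine, apart from endpoints, which growth rates of the training label remove these attractors.

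## 1 Introduction

A Gaussian score-based model that minimizes its empirical loss exactly returns its training set [9, 10]. Novel samples are therefore attributed to the network; for example, Kamb and Ganguli [8] derive mosaics of training patches from locality and equivariance. Yoon et al. [15] replaced Gaussian noise by α-stable noise with independent components. They observed that training on the score of this noise leaves some samples far from the data, and they introduced a rectified label, ReELS, to correct this. We ask a question that comes before any correction: **where does a perfectly learned Lévy score lead?** It leads to the training points and to a precisely described family of their coordinatewise crossovers. No network is involved, and the effect disappears if the noise is Gaussian or isotropic.

Later work on stable generative models concerns other objectives and samplers [16, 14, 11] and error bounds [6]. To our knowledge, it does not describe the modes. The closest results concern mixtures and associative memories. Two Gaussians have at most $d+1$ modes [13], and two translates of an elliptical $t$ density have at most two [1]. Gaussians with different, nearly degenerate covariances create modes where their ridges cross [2]. Our mechanism is related, but it uses translates of one kernel, and two translates already give exponentially many modes. Hopfield networks have stable mixtures of an odd number of patterns [3]. The Epanechnikov energy of Hoover et al. [7] has new minima at centroids of stored patterns, but only at intermediate bandwidths. The modes found here persist as the noise vanishes, and we classify them for every training set.

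## 2 Recombination under Independent Lévy Noise

### 2.1 Background

**Noised training set** Fix $1<\alpha<2$. Let $q$ be the density with characteristic function $e^{-|k|^\alpha}$, and let $S=q'/q$ be the *Lévy score*. Let $A\subset\mathbb R^d$ consist of $n\ge2$ points, with weights $w_a>0$ summing to one. At noise level $\gamma>0$, put $\epsilon^a=(x-a)/\gamma$ and

$$P_\gamma(x)=\sum_{a\in A}w_a\gamma^{-d}\prod_{i=1}^dq(\epsilon_i^a),\qquad \pi_a(x)=\frac{w_a\gamma^{-d}\prod_iq(\epsilon_i^a)}{P_\gamma(x)}.\tag{1}$$

Thus $\pi(x)$ is the posterior distribution on $A$. A *mode* is a local maximum of $P_\gamma$.

**Recombinants** Let $H(x,y)=\#\{i:x_i\ne y_i\}$ be the Hamming distance on $\mathbb R^d$. Let $\mathcal N(z)$ be the set of $a\in A$ that minimize $H(z,a)$. We call $z$ a *recombinant* if

$$\text{for every }i\text{ there is }a\in\mathcal N(z)\text{ with }a_i=z_i.$$

The set $\mathcal R$ of recombinants contains $A$ and lies in the grid $G=\prod_i\{a_i:a\in A\}$. A recombinant outside $A$ is *novel*. We call $A$ *generic* if any two of its points differ in every coordinate.

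### 2.2 The Modes of the Noised Training Set

**Theorem 2.1** (Modes are recombinants)**.** For all sufficiently small $\gamma$, depending on $\alpha$, $A$ and $w$, the density $P_\gamma$ has exactly $|\mathcal R|$ modes. They are nondegenerate, and one lies within $O(\gamma^2)$ of each recombinant.

The set $\mathcal R$ depends neither on $\alpha$, nor on the weights, nor on any Euclidean distance. With Gaussian or isotropic stable noise there are exactly $n$ modes at small noise (Remark A.4). See Appendix A for the proofs of the theorem and of the following corollaries.

**Corollary 2.1.1** (Generic data)**.** If $A$ is generic, a recombinant is a point that takes $d/k$ coordinates from each of $k$ training points, for some divisor $k$ of $d$. The number of modes at small noise is

$$\sum_{k\mid d}\binom nk\frac{d!}{((d/k)!)^k}.\tag{2}$$

In particular, there is no novel mode if and only if $d$ has no divisor in $\{2,\dots,n\}$.

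For fixed $d$ and $n\to\infty$, the sum (2) is $(1+o(1))n^d$. This is asymptotically the largest possible small-noise count, since $|G|\le n^d$.

**Corollary 2.1.2** (Binary data)**.** Let $A\subset\{0,1\}^d$. There is no novel recombinant if and only if every binary word has a unique nearest point in $A$, as holds for a perfect code. With equal weights, every recombinant carries a mode as soon as $\gamma\le c_\alpha/(n\sqrt d)$.

For two points we can locate the noise level at which the novel modes appear.

**Theorem 2.2** (Sharp threshold)**.** Let $A=\{(0,\dots,0),(1,\dots,1)\}$ with equal weights. Let $\gamma=\lambda/\sqrt d$ with $\lambda>0$ fixed, and put

$$\lambda_*=\frac1{1+\alpha}\sqrt{\frac{\Gamma(3/\alpha)}{2\,\Gamma(1/\alpha)}}.$$

For all large $d$, the number of modes is exactly $2+\binom d{d/2}$ if $d$ is even and $\lambda<\lambda_*$. It is exactly $2$ if $d$ is odd or $\lambda>\lambda_*$.

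See Appendix B for the proof.

### 2.3 Sampling with the Exact Lévy Score

Novel modes carry vanishing mass as $\gamma\to0$, so a sampler with exact marginals, such as those of [11], does not output them. The samplers implemented in [15] behave differently, because they replace the fractional score by a multiple of the ordinary score.

Measure time by the integrated noise schedule, and let $p_t$ be the density of $e^{-t/\alpha}X_0+(1-e^{-t})^{1/\alpha}\epsilon$. Here $X_0\sim\sum_a w_a\delta_a$, and the coordinates of $\epsilon$ are independent with density $q$. In continuous time, and without clamping of the increments, both samplers take the form

$$dY_\tau=\Big(\frac{Y_\tau}\alpha+c\,\nabla\log p_{T-\tau}(Y_\tau)\Big)d\tau+\sigma\,dL^\alpha_\tau,\qquad0\le\tau<T,\tag{3}$$

where $L^\alpha$ has independent α-stable components. The choice $\sigma=1$ corresponds to [15, Eq. (74)], and $\sigma=0$ to [15, Eq. (85)]. The coefficient $c>0$ is proportional to $h^{2-\alpha}$, where $h$ is the free finite-difference parameter of [15]. We say that the sampler *outputs* $z$ if $Y_\tau\to z$ as $\tau\uparrow T$.

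**Theorem 2.3** (Stochastic sampling)**.** Fix $T>0$, and let $\sigma=1$ and $Y_0\sim q^{\otimes d}$.

1. For every $c>0$, every recombinant is output with positive probability.
2. The probability of outputting a recombinant tends to $1$ as $c\to\infty$.
3. There is $\rho=\rho(\alpha,T)>0$ such that, for $A=\{(0,0),(1,1)\}^m\subset\mathbb R^{2m}$ with equal weights,
$$\liminf_{c\to\infty}\mathbb P(\text{the output is a novel recombinant})\ge1-(1-\rho)^m.$$

The deterministic sampler of [15] starts from noise clamped to a cube. It can miss the training set entirely.

**Theorem 2.4** (Deterministic sampling)**.** Let $A=\{e_1,\dots,e_d\}$ be the one-hot vectors with equal weights. Let $\sigma=0$, $K>0$, $c>K/(\alpha|S(K)|)$ and $d\ge d_0(\alpha,K,c)$. Then every trajectory with $|Y_0|_\infty\le K(1-e^{-T})^{1/\alpha}$ outputs the novel recombinant $0$.

See Appendix C for both proofs.

### 2.4 Rectified Labels

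Regressing a label $\psi(\epsilon_i)$ on the noisy point, as in [15, Eq. (5)], gives the conditional mean

$$V_\gamma(x)_i=\sum_a\pi_a(x)\,\psi(\epsilon^a_i).\tag{4}$$

Assume that $\psi$ is odd, locally bounded, and $C^1$ near $0$ with $\psi'(0)<0$. Assume also that $\psi(u)=-c_0\operatorname{sgn}(u)|u|^\beta$ for large $|u|$, where $c_0>0$.

ReELS has $0<\beta<1$. The linear label has $\beta=1$ and yields a multiple of the exact fractional score, because $\partial^{\alpha-2}_{|u|}q'=-uq/\alpha$ (compare [16]). An *attractor* is a zero of $V_\gamma$ near which $V_\gamma$ is $C^1$ and at which all eigenvalues of its Jacobian have negative real part. A zero with positive divergence is unstable.

**Theorem 2.5** (Which labels remove recombination)**.**

1. If $\beta<0$, then for small $\gamma$ there is an attractor within $o(\gamma)$ of every recombinant.
2. If $0<\beta\le1$, then for Lebesgue-almost every $A$ and all weights there is $K$ with the following property. For small $\gamma$, the field is $C^1$ with positive divergence at each of its zeros farther than $K\gamma$ from $A$.
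3. If $1<\beta<1+\alpha$ and $\psi\in C^1$, the same conclusion holds for *every* $A$ and *every* $\gamma$, with $K=K(\alpha,\psi,d)$.
4. If $\beta>1+\alpha$, the midpoint of two equally weighted points of $\mathbb R$ is an attractor for small $\gamma$.

The exceptional sets in part 2 exist. For $A=\{\pm e_1,\dots,\pm e_d\}$ with equal weights and small $\gamma$, the origin is an attractor for ReELS if $d\ge2$, and for the exact fractional score if $d\ge3$.

See Appendix D for the proof.

## 3 Examples

The counts below are exact consequences of Theorem 2.1.

| Training set | Modes at small Gaussian or isotropic noise | Modes at small independent stable noise |
|---|---|---|
| 2 generic points, $d=784$ | 2 | $2+\binom{784}{392}>10^{234}$ |
| 2 generic points, $d=785$ | 2 | 2 |
| 10 generic points, $d=10$ | 10 | 32,216,950 |
| 10 generic points, $d=11$ | 10 | 10 |
| One-hot vectors, $d\ge2$ | $d$ | $2^d$ |
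| Binary Golay code, $d=23$ | 4096 | 4096 |

In the one-hot example, the nearest training points of a nonzero binary word $z$ are the $e_i$ with $z_i=1$, and all training points are nearest to $0$. Hence every vertex of the cube is a recombinant. By Corollary 2.1.2, all $2^d$ modes are present once $\gamma\le c_\alpha d^{-3/2}$.

## 4 Conclusion

Independent power-law noise makes the Hamming distance decide which points are modes. The exact Lévy score therefore stores recombinations of the training set, and the samplers of [15] output them. ReELS removes these attractors for almost every training set, and a mildly superlinear label removes them for all. Our sampling results concern continuous time. We have not determined the probability of a novel output for large random training sets, or whether the output law at fixed $c$ has atoms outside $\mathcal R$.

## Appendix

The proofs rest on one comparison of scales. Near a grid point $z$, each coordinate in which a training point disagrees with $z$ costs it a factor of order $\gamma^{1+\alpha}$. The size of the disagreement affects only the constant, so the posterior is spread over $\mathcal N(z)$. A nearest point that agrees with $z_i$ holds that coordinate with a force of order $1/\gamma$, while one that disagrees pulls with a force of order $1$. A single agreeing nearest point is therefore enough to hold a coordinate in place.

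Differentiating (1), with $S$ applied coordinatewise, gives

$$\gamma\nabla\log P_\gamma=\sum_a\pi_aS(\epsilon^a),\qquad\frac{\gamma^2\partial_i^2P_\gamma}{P_\gamma}=\sum_a\pi_a\frac{q''}{q}(\epsilon_i^a),\tag{5}$$

$$\gamma^2\nabla^2\log P_\gamma=\operatorname{diag}\Big(\sum_a\pi_aS'(\epsilon^a_i)\Big)+\operatorname{Cov}_\pi\big(S(\epsilon^a)\big).\tag{6}$$

We write $\lesssim$ and $\asymp$ for bounds up to positive constants.

## A Classification of the Modes

**Lemma A.1.** The density $q$ is positive, even and analytic, with $q'<0$ on $(0,\infty)$. We have $\kappa:=-S'(0)=\Gamma(3/\alpha)/\Gamma(1/\alpha)$. As $u\to\infty$,

$$q(u)\sim C_\alpha u^{-1-\alpha},\qquad S(u)\sim-\frac{1+\alpha}u,\qquad\frac{q''(u)}{q(u)}\sim\frac{(1+\alpha)(2+\alpha)}{u^2}.$$

*Proof.* Fourier inversion gives analyticity and the value of $\kappa$. Let $q_m$ be the radial profile of the isotropic stable density in $\mathbb R^m$, so that $q_1=q$. These densities are Gaussian scale mixtures with a common mixing law. Hence they are positive and satisfy $q_m'(u)=-2\pi uq_{m+2}(u)$.

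By [4], $u^{m+\alpha}q_m(u)$ has a positive finite limit. Thus $u^{2+\alpha}q'(u)$ and $u^{3+\alpha}q''(u)$ converge, and integration identifies the limits. □

In particular, $|S(u)|\asymp\min(|u|,|u|^{-1})$ and $|S'(u)|\lesssim\min(1,u^{-2})$. Fix $u_0$ such that $q''>0$ outside $[-u_0,u_0]$. Let $\Delta$ be the smallest nonzero value of $|a_i-a_i'|$ over all $i$ and all $a,a'\in A$.

**Lemma A.2** (Existence)**.** There are $r,C_0>0$, depending only on $\alpha$, with the following property. For $z\in G$, put

$$m_i=\sum_{a:\,a_i=z_i}\pi_a(z),\qquad m=\min_im_i,\qquad\eta=\sqrt d\,\gamma/\Delta.$$

If $m\ge C_0\eta$, then $\nabla^2\log P_\gamma$ is negative definite on the ball $B(z,r\gamma)$. This ball contains a mode, at distance $\lesssim\gamma\eta/m$ from $z$.

*Proof.* Constants depend only on $\alpha$. Take $r\le1$ and $C_0\ge2$, so that $\eta\le1/2$. Put $x=z+\gamma u$ and $f(u)=\log P_\gamma(x)$ for $|u|\le r$.

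Split $S(\epsilon^a)=\xi^a+\zeta^a$ into the coordinates where $a_i=z_i$ and those where $a_i\ne z_i$. In the latter, $|\epsilon_i^a|\ge\Delta/(2\gamma)$. Hence

$$|\xi_i^a|\le C|u_i|\mathbf 1_{\{a_i=z_i\}},\qquad|\zeta^a|\le C\eta.$$

The logarithm of each summand in (1) therefore varies by at most $Cr$ on the ball. Choose $r$ so small that $\frac12\pi_a(z)\le\pi_a(x)\le2\pi_a(z)$, and that $S'\le-\kappa/2$ on $[-r,r]$.

Let $v$ be a unit vector. The diagonal term in (6) contributes at most $-\frac\kappa4\sum_im_iv_i^2+C\eta^2$ to $v^\top\nabla^2f\,v$. By Cauchy–Schwarz, the covariance term contributes at most

$$2\sum_a\pi_a(x)\big[(v\cdot\xi^a)^2+(v\cdot\zeta^a)^2\big]\le Cr^2\sum_im_iv_i^2+C\eta^2.$$

Since $\eta^2\le m/C_0^2$, taking $r$ small and then $C_0$ large gives $\nabla^2f\preceq-(\kappa m/16)I$.

Also $|\nabla f(0)|\le C\eta$. Thus $u\cdot\nabla f(u)<0$ whenever $16C\eta/(\kappa m)<|u|\le r$, and this range is nonempty for large $C_0$. The maximum of $f$ on the ball is the required mode. □

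In the rest of this section, constants may depend on $A$ and $w$. For $z\in G$ and $|u|_\infty\le u_0$, Lemma A.1 gives, for small $\gamma$,

$$\pi_a(z+\gamma u)\asymp\gamma^{(1+\alpha)\left(H(z,a)-\min_{a'}H(z,a')\right)}.\tag{7}$$

**Lemma A.3** (Exclusion)**.** For small $\gamma$, every critical point $x$ with $\partial_i^2P_\gamma(x)\le0$ for all $i$ lies within $O(\gamma^2)$ of a recombinant.

*Proof.* By (5), for each $i$ some $a$ has $|\epsilon_i^a|\le u_0$. So $x=z+\gamma u$ with $z\in G$ and $|u|_\infty\le u_0$. Put $m_i(x)=\sum_{a:\,a_i=z_i}\pi_a(x)$.

Suppose that no point of $\mathcal N(z)$ agrees with $z_i$. Then $m_i(x)\lesssim\gamma^{1+\alpha}$ by (7). Every $a$ with $a_i\ne z_i$ has $(q''/q)(\epsilon_i^a)\gtrsim\gamma^2$. Since $\alpha>1$, for small $\gamma$ we obtain

$$\gamma^2\partial_i^2P_\gamma(x)/P_\gamma(x)\ge C^{-1}\gamma^2-C\gamma^{1+\alpha}>0,$$

a contradiction.

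Hence $z\in\mathcal R$, and (7) gives $m_i(x)\gtrsim1$ for all $i$. The equation $\partial_iP_\gamma(x)=0$ now reads $m_i(x)S(u_i)=O(\gamma)$, so $u_i=O(\gamma)$. □

*Proof of Theorem 2.1.* For $z\in\mathcal R$, (7) gives $m\gtrsim1$. By Lemma A.2, the ball $B(z,r\gamma)$ contains exactly one critical point, which is a nondegenerate mode within $O(\gamma^2)$ of $z$. By Lemma A.3, every mode lies in one of these disjoint balls. □

*Proof of Corollary 2.1.1.* Each coordinate of $z\in G$ comes from exactly one training point. If $a$ supplies $k_a$ coordinates, then $H(z,a)=d-k_a$. So $z\in\mathcal R$ exactly when all nonzero $k_a$ are equal. Choosing the $k$ suppliers and distributing the coordinates among them gives (2). □

*Proof of Corollary 2.1.2.* A recombinant with a unique nearest point equals that point. Conversely, suppose that a binary word $y\notin\mathcal R$ has $|\mathcal N(y)|\ge2$. Then some coordinate of $y$ disagrees with all of $\mathcal N(y)$. Flipping it brings each of these points one step closer, so they remain nearest. Repeating this step ends at a recombinant with at least two nearest points, which is therefore novel.

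With equal weights, $\pi_a(z)$ is proportional to $(q(1/\gamma)/q(0))^{H(z,a)}$. Each nearest point thus has posterior weight at least $1/n$. For $z\in\mathcal R$, Lemma A.2 applies with $m\ge1/n$ and $\Delta=1$. □

**Remark A.4.** Gaussian and isotropic stable kernels are strictly subharmonic outside a ball. In the stable case this follows from the asymptotics of $q_m$ above. Every mode of the corresponding mixture is therefore within $O(\gamma)$ of a training point. Near that point, the rescaled mixture converges locally in $C^2$ to a multiple of the kernel, whose only critical point is a nondegenerate maximum. So there are exactly $n$ modes for small $\gamma$.

## B The Threshold for Two Points

We reduce the problem to one variable, the posterior weight, in the spirit of the ridgeline method [12].

*Proof of Theorem 2.2.* Constants depend only on $\alpha$ and $\lambda$. Put $u=x/\gamma$, $D=1/\gamma$ and $\ell=\log q$. For $0<w<1$, define

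$$F(u,w)=\sum_i\big[w\ell(u_i)+(1-w)\ell(u_i-D)\big]-w\log w-(1-w)\log(1-w).$$

Up to an additive constant, $\log P_\gamma(\gamma u)=\max_wF(u,w)$. The function $F$ is strictly concave in $w$. Its maximizer is the posterior weight of the origin, which is continuous in $u$. Thus modes correspond bijectively to local maxima of $F$.

*Step 1: necessary conditions.* At a mode, each $u_i$ is within $u_0$ of $0$ or of $D$, by (5). Let $I$ be the set of coordinates near $0$, and let $k=|I|$. Put $v_i=u_i$ for $i\in I$ and $v_i=D-u_i$ otherwise. For $i\in I$, criticality says

$$wS(v_i)=(1-w)S(D-v_i).\tag{8}$$

Hence $|v_i|\lesssim\gamma(1-w)/w$. For $i\notin I$, the same holds with $w$ and $1-w$ exchanged. Criticality in $w$ says

$$\log\frac w{1-w}=\sum_{i\in I}\big[\ell(v_i)-\ell(D-v_i)\big]-\sum_{i\notin I}\big[\ell(v_i)-\ell(D-v_i)\big].\tag{9}$$

Let $g_i=-F_{u_iu_i}$ and $b_i=F_{u_iw}$. For $i\in I$, (8) and Lemma A.1 give

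$$g_i=-wS'(v_i)+O(\gamma^2),\qquad|b_i|=\frac{|S(D-v_i)|}w=\frac{(1+\alpha+o(1))\gamma}w,\tag{10}$$

and symmetrically for $i\notin I$. The Hessian of $F$ is negative semidefinite and $b_i\neq0$. Therefore $g_i>0$ and

$$\sum_i\frac{b_i^2}{g_i}\le\frac1{w(1-w)}.\tag{11}$$

*Step 2: the cases $k=0$ and $k=d$.* On $[-u_0,u_0]^d$, the posterior weight of the other training point is at most $e^{-d}$ for large $d$. By (8), any critical point there has $|u|\lesssim\sqrt d\,e^{-d}$. By (5) and (6), $\log P_\gamma(\gamma u)$ has gradient $O(\sqrt d\,e^{-d})$ at $0$ and Hessian at most $-(\kappa/4)I$ on a ball of fixed radius. So there is exactly one mode with $k=d$. By symmetry, there is exactly one with $k=0$.

*Step 3: every other mode is balanced.* Let $0<k<d$, and assume $w\le1/2$ by symmetry. Since $S$ is bounded, (8) gives $w\gtrsim\gamma$. Hence $g_i\lesssim w$ for $i\in I$, and (11) gives $k\gamma^2/w^2\lesssim1$. Together with $d\gamma^2=\lambda^2$, this yields $\sum_{i=1}^dv_i^2\lesssim1$.

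Put $\Lambda=\ell(0)-\ell(D)=(1+\alpha)\log D+O(1)$. Each bracket in (9) equals $\Lambda+O(v_i^2+\gamma^2)$, so

$$\log\frac w{1-w}=(2k-d)\Lambda+O(1).$$

The left side has absolute value at most $\log D+O(1)$. For large $d$ this forces $2k=d$. It then forces $w\in[\delta,1-\delta]$ for some $\delta=\delta(\alpha,\lambda)>0$. This proves the theorem for odd $d$.

*Step 4: counting balanced modes.* Fix $I$ with $|I|=d/2$, and let $w\in[\delta/2,1-\delta/2]$. Every solution of (8) in $[-u_0,u_0]$ is $O(\gamma)$. On a fixed neighborhood of $0$, the difference of the two sides of (8) is strictly decreasing and changes sign. So the solution is unique and smooth in $w$. The resulting point $u(w)$ maximizes $F(\cdot,w)$ on a neighborhood that does not depend on $w$.

Modes with this $I$ therefore correspond to local maxima of $\Phi(w)=F(u(w),w)$. We have $\Phi(w)=\Phi(1-w)$ and $\Phi''=\sum_ib_i^2/g_i-1/y$, where $y=w(1-w)$. By (10), uniformly in $w$,

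$$y\,\Phi''(w)\longrightarrow\frac{\lambda^2(1+\alpha)^2}{2\kappa}\,y\big(w^{-3}+(1-w)^{-3}\big)-1=\frac{\lambda^2}{4\lambda_*^2}\cdot\frac{1-3y}{y^2}-1.$$

The function $(1-3y)/y^2$ decreases strictly on $(0,1/4]$ and equals $4$ at $y=1/4$. If $\lambda>\lambda_*$, then $\Phi''>0$ for large $d$, and there is no such mode.

Now let $\lambda<\lambda_*$. The limit of $\Phi''$ is negative on an interval centered at $1/2$ and positive outside its closure. Since $\Phi'(1/2)=0$, the functions $\Phi'$ converge uniformly, and their limit has no zero other than $1/2$ in that closure. Hence all local maxima of $\Phi$ tend to $1/2$. On a fixed neighborhood of $1/2$, $\Phi$ is strictly concave for large $d$. So $w=1/2$ is the only local maximum, and each of the $\binom d{d/2}$ sets $I$ contributes one mode. □

## C The Samplers

Let $\sigma=1$. Put $\theta=e^{T-\tau}-1$, which decreases from $\Theta=e^T-1$ to $0$. Put $U_\theta=(1+\theta)^{1/\alpha}Y_\tau$ and $Q_\theta=P_{\theta^{1/\alpha}}$. Then (3) becomes

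$$U_\theta=U_{\theta'}+\int_\theta^{\theta'}k(s)\nabla\log Q_s(U_s)\,ds+N_{\theta'}-N_\theta,\qquad0<\theta<\theta'\le\Theta,\tag{12}$$

where $k(s)=c(1+s)^{(2-\alpha)/\alpha}\ge c$. Here $N$ is a standard α-stable motion with independent components and $N_0=0$, taken left-continuous. The path $(N_s)_{s\le\theta}$ is independent of $(U_s)_{s\ge\theta}$. By (5) and (6), the drift is bounded and Lipschitz away from $s=0$.

Since $\alpha<2$, we can fix $\omega\in(0,1/\alpha)$ so close to $1/\alpha$ that

$$\nu:=(1+\alpha)d\,(1/\alpha-\omega)<2\omega-1.$$

Let $E_\delta$ be the event that $|N_\theta|_\infty\le\theta^\omega$ for all $\theta\le\delta$. Lévy's maximal inequality on dyadic intervals gives $\mathbb P(E_\delta^c)\lesssim\delta^{1-\alpha\omega}$, which tends to $0$ with $\delta$.

### C.1 Trapping near a Recombinant

**Lemma C.1.** For $M\ge1$ there is $\delta_M>0$, depending on $c$ only through $\min(c,1)$, with the following property. Let $z\in\mathcal R$ and $0\le\theta_2<\theta_1\le\delta_M$. Suppose that (12) holds on $(\theta_2,\theta_1]$ for a path satisfying $|N_\theta|_\infty\le M\theta^\omega$ there. If $|U_{\theta_1}-z|_\infty\le M\theta_1^\omega$, then $|U_\theta-z|_\infty\le4M\theta^\omega$ on $(\theta_2,\theta_1]$.

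*Proof.* The path $W=U-z+N$ is locally Lipschitz, and $|W_{\theta_1}|_\infty\le2M\theta_1^\omega$. It suffices to show that $|W_\theta|_\infty<3M\theta^\omega$ throughout.

Otherwise, let $\theta_*$ be the largest time of equality. We may assume that $W_{\theta_*,i}=3M\theta_*^\omega$, since the other sign is symmetric. For $\theta$ slightly above $\theta_*$,

$$|U_\theta-z|_\infty\le4M\theta^\omega,\qquad U_{\theta,i}-z_i\ge M\theta^\omega.$$

Choose $a\in\mathcal N(z)$ with $a_i=z_i$, and write $\gamma=\theta^{1/\alpha}$. Each coordinate where $a$ agrees with $z$ contributes a factor $\gtrsim(\gamma/\theta^\omega)^{1+\alpha}$ to $\prod_jq(\epsilon_j^a)$. So this product is $\gtrsim\theta^\nu\gamma^{(1+\alpha)H(z,a)}$. The corresponding product for any training point is $\lesssim\gamma^{(1+\alpha)H(z,a)}$. Therefore $\pi_a\gtrsim\theta^\nu$.

In (5), all points that agree with $z_i$ contribute negatively to $\partial_i\log Q_\theta$, and the others contribute $O(1)$. Thus

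$$\partial_i\log Q_\theta(U_\theta)\le-C^{-1}\theta^{\nu-\omega}+C.$$

Since $\nu-\omega<\omega-1<0$, for small $\delta_M$ we obtain

$$\frac d{d\theta}\big(W_{\theta,i}-3M\theta^\omega\big)=-k\,\partial_i\log Q_\theta(U_\theta)-3M\omega\theta^{\omega-1}>0$$

almost everywhere just above $\theta_*$. This contradicts the choice of $\theta_*$. □

Call $\{x:|x-z|_\infty<\theta^\omega\}$ the *trap* of $z$ at time $\theta$. For small $\delta$, on the event $E_\delta$, a path that is in this trap at some time $\theta\le\delta$ converges to $z$.

### C.2 Escape from the Other Critical Points

The remaining critical points may be degenerate, and they move with $\theta$. We show that small jumps carry the process past them.

**Lemma C.2.** Fix a sufficiently small $\delta$. The probability that $U$ visits a trap during $[\delta/2,\delta]$ tends to $1$ as $c\to\infty$.

*Proof.* *Step 1: critical values.* By (5), the drift in coordinate $i$ points toward $[\min_aa_i,\max_aa_i]$ whenever $x_i$ is outside that interval. So the set

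$$\mathcal C=\{(\theta,x):\delta/2\le\theta\le\delta,\ \nabla Q_\theta(x)=0\}$$

is compact. It is defined by analytic equations, so its image under $(\theta,x)\mapsto(\theta,Q_\theta(x))$ is a compact subanalytic subset of the plane.

By cell decomposition [5], outside finitely many values of $\theta$, such a set is a union of disjoint $C^1$ graphs and bands between them, over finitely many intervals. Sard's theorem excludes bands. Hence, on some interval $J=[\theta_2,\theta_1]\subset[\delta/2,\delta]$, the critical values of $Q_\theta$ are $C^1$ functions $0<v_1(\theta)<\dots<v_L(\theta)$.

*Step 2: occupation measures.* Define $\mu_c(f)=\mathbb E\int_Jf(\theta,U_\theta)\,d\theta$. The direction of the drift gives

$$\sup_\theta|U_\theta|_\infty\le|U_\Theta|_\infty+\max_a|a|_\infty+2\sup_\theta|N_\theta|_\infty.$$

So the family $(\mu_c)$ is tight. Let $\mu$ be any weak limit along a sequence $c\to\infty$.

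The generator of the noise is

$$\mathcal A\phi(x)=C\sum_i\mathrm{p.v.}\!\int\frac{\phi(x+ye_i)-\phi(x)}{|y|^{1+\alpha}}\,dy.$$

For bounded $\phi\in C^{1,2}$ with bounded derivatives, Dynkin's formula gives

$$\mu_c\big(-\partial_\theta\phi+k\nabla\log Q\cdot\nabla\phi+\mathcal A\phi\big)=\mathbb E\phi(\theta_2,U_{\theta_2})-\mathbb E\phi(\theta_1,U_{\theta_1}).\tag{13}$$

Taking $\phi=Q$ gives $\mu_c(|\nabla Q|^2/Q)\lesssim1/c$. So $\mu$ is carried by $\mathcal C$.

*Step 3: no mass at unstable points.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix $l$. Let $3\varepsilon$ be smaller than all gaps between the critical values on $J$, and put

$$\phi_\varepsilon(\theta,x)=\chi\big((Q_\theta(x)-v_l(\theta))/\varepsilon\big).$$

The derivatives of $\phi_\varepsilon$ are supported in a compact set disjoint from $\mathcal C$. The first two terms in (13) sum to

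$$\varepsilon^{-1}\chi'\cdot\big(k|\nabla Q|^2/Q-\partial_\theta Q+v_l'\big),$$

which is therefore nonnegative for large $c$. Since $\mathcal A\phi_\varepsilon$ is bounded and continuous, we obtain $\mu(\mathcal A\phi_\varepsilon)\le1$.

Now consider a point of $\mathcal C$ with $\theta\in J$.

- If its critical value is not $v_l$, then $\phi_\varepsilon(\theta,\cdot)$ is constant on a ball around it. The radius is independent of $\varepsilon$ and of the point, because $Q$ is uniformly Lipschitz. So $\mathcal A\phi_\varepsilon\ge-C$ there.
- If its critical value is $v_l$, then $\phi_\varepsilon$ vanishes near it, so $\mathcal A\phi_\varepsilon\ge0$. Suppose also that $\partial_i^2Q>0$ there for some $i$. Then $\phi_\varepsilon(\theta,x+ye_i)\to1$ as $\varepsilon\to0$ for all small $y\ne0$. Since $|y|^{-1-\alpha}$ is not integrable at $0$, it follows that $\mathcal A\phi_\varepsilon\to\infty$.

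Apply Fatou's lemma for each $l$. It shows that $\mu$ gives no mass to critical points at which some $\partial_i^2Q$ is positive.

By Lemma A.3, all other critical points lie in the union of the traps, which is open in $J\times\mathbb R^d$. By the portmanteau theorem, the expected time spent in traps during $J$ tends to $|J|$. This implies the claim. □

### C.3 Proofs of the Sampling Theorems

*Proof of Theorem 2.3.* (1) Fix a small $\delta$ with $\mathbb P(E_\delta)>0$. Choose $s>0$ so small that the drift moves each coordinate by less than $\delta^\omega/2$ during $[\delta,\delta+s]$. The increment $N_{\delta+s}-N_\delta$ has a positive density and is independent of $U_{\delta+s}$. So $U_\delta$ is in the trap of $z$ with positive probability. The event $E_\delta$ is independent of $U_\delta$, and Lemma C.1 concludes.

(2) By Lemmas C.1 and C.2, the lower limit of the probability is at least $\mathbb P(E_\delta)$ for every small $\delta$. Let $\delta\to0$.

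(3) First let $m=1$, so that $\mathcal R=\{0,1\}^2$. Fix $\delta$ such that $\mathbb P(E_{2\delta})>1/2$, $\delta^\omega<1/4$, and $2\delta\le\delta_M$ for $M=1,4,17$. By the two lemmas, for large $c$, with probability at least $1/2$ we have $|U_\delta-z|_\infty\le4\delta^\omega$ for some $z\in\mathcal R$. If $z$ is novel, it is output on $E_\delta$.

If $z\in A$, let $z'$ be the novel point obtained by flipping its first coordinate. Write $N=N'+N''$, where $N''$ collects the jumps larger than $1/2$. Consider the following two independent events:

- $|N'_\theta|_\infty\le\theta^\omega$ on $(0,\delta]$;
- $N''$ has exactly one jump in $(0,\delta]$, at a time $s>\delta/2$, and this jump is within $(\delta/2)^\omega$ of $z'-z$.

The first event contains $E_\delta$. Both events have positive probabilities that do not depend on $c$, and they involve only the noise after time $\delta$ has been passed.

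On their intersection, apply Lemma C.1 with the path $N'$ and $M=4$ on $(s,\delta]$. After the jump, $|U_s-z'|_\infty\le17s^\omega$. A second application, with $M=17$, shows that $z'$ is output. So a novel point is output with probability at least some $\rho>0$ for all large $c$.

For general $m$, the density factorizes, and the $m$ blocks evolve independently. The probability of outputting a training point is at most $(1-\rho)^m$ for large $c$. Combine this with part 2. □

*Proof of Theorem 2.4.* Put $t=T-\tau$, $g=(1-e^{-t})^{1/\alpha}$, $D=e^{-t/\alpha}/g$ and $u=Y/g$. Then (3) with $\sigma=0$ becomes

$$g^\alpha\frac{du_i}{d\tau}=\frac{u_i}\alpha+c\,g^{\alpha-2}\big[(1-\pi_i)S(u_i)+\pi_iS(u_i-D)\big].$$

Here $\pi_i$ is the posterior weight of $e_i$, which is proportional to $q(u_i-D)/q(u_i)$. The logarithm of this ratio is $2\|S\|_\infty$-Lipschitz in $u_i$. Hence $\pi_i\le e^{4K\|S\|_\infty}/d$ on the cube $|u|_\infty\le K$, for every $D$.

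For $d\ge d_0$, the bracket is therefore less than $-K/(\alpha c)$ on the face $u_i=K$. Since $g^{\alpha-2}\ge1$, the velocity points strictly inward there. The face $u_i=-K$ is treated in the same way. So the cube is invariant, and $|Y_\tau|_\infty\le Kg\to0$. □

## D General Labels

We use the divergence argument behind Earnshaw's theorem. Put $R=(\psi q)'/q$. At a zero of $V_\gamma$ where $\psi$ is $C^1$ near every $\epsilon_i^a$, differentiating $P_\gamma V_\gamma$ gives

$$\gamma\,\partial_i(V_\gamma)_i=\sum_a\pi_aR(\epsilon_i^a).\tag{14}$$

We have $R(0)=\psi'(0)$. By Lemma A.1,

$$R(u)=c_0|u|^{\beta-1}\big(1+\alpha-\beta+o(1)\big)\qquad\text{as }|u|\to\infty.\tag{15}$$

*Proof of Theorem 2.5.* (1) Let $z\in\mathcal R$. By Lemma A.1, the functions $u\mapsto\pi_a(z+\gamma u)$ converge locally in $C^1$, with positive limits exactly for $a\in\mathcal N(z)$. Both $\psi$ and $\psi'$ vanish at infinity. Hence $V_\gamma(z+\gamma u)$ converges in $C^1$ near $0$ to $(m_i(u)\psi(u_i))_i$, for some positive functions $m_i$. This limit has a zero at $0$ with a negative diagonal Jacobian. Such a zero persists as an attractor under small $C^1$ perturbations.

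(2) Put $\varphi(y)=\operatorname{sgn}(y)|y|^\beta$. For $m\ge2$, distinct training points $a^1,\dots,a^m$ and distinct coordinates $i_1,\dots,i_m$, consider the matrix

$$B_{lj}=\varphi\big(a^l_{i_l}-a^j_{i_l}\big).$$

Its diagonal vanishes. Once the numbers $a^l_{i_l}$ are fixed, its off-diagonal entries depend on distinct variables, through maps that are diffeomorphisms away from one point. The determinant is a nonzero polynomial in these entries, as a cyclic permutation shows. So almost every $A$ is generic and makes all these matrices invertible. Fix such an $A$.

If the claim fails, there are $\gamma\to0$ and zeros $x^\gamma$ violating the conclusion, with $\operatorname{dist}(x^\gamma,A)/\gamma\to\infty$. Uniformly in $y$, we have $\gamma^\beta\psi(y/\gamma)=-c_0\varphi(y)+O(\gamma^\beta)$. Hence

$$\sum_a\pi_a(x^\gamma)\,\varphi(x^\gamma_i-a_i)=O(\gamma^\beta)\qquad\text{for all }i.\tag{16}$$

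In particular, $x^\gamma$ is bounded. Pass to a subsequence along which $x^\gamma\to x$ and $\pi(x^\gamma)\to\pi^*$.

If $x_i\ne a_i$ for all $a$ and $i$, then all $|\epsilon_i^a|\to\infty$. By (14) and (15), the field is then $C^1$ with positive divergence at $x^\gamma$, a contradiction. So some training point agrees with $x$ in some coordinate.

Up to bounded factors, $\pi_a(x^\gamma)$ is proportional to

$$\prod_i\big(\gamma+|x_i^\gamma-a_i|\big)^{-1-\alpha}.\tag{17}$$

This product diverges exactly when $a$ agrees with $x$ in some coordinate. Let $a^1,\dots,a^m$ be the support of $\pi^*$. Each $a^l$ then agrees with $x$ in some coordinate $i_l$, and these coordinates are distinct by genericity. If $m\ge2$, the limit of (16) gives $B\pi^*=0$, which is impossible. So $m=1$, and (16) gives $x=a^1$.

Put $s=|x^\gamma-a^1|_\infty$, so that $s\to0$ and $s/\gamma\to\infty$. By (17), $1-\pi_{a^1}(x^\gamma)\lesssim s^{1+\alpha}$. In a coordinate attaining $s$, (16) gives $s^\beta\lesssim s^{1+\alpha}+\gamma^\beta$. This is impossible.

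(3) Here $R$ is bounded below and tends to $+\infty$. Choose $K$ such that $\sum_iR(\epsilon_i)>0$ whenever $|\epsilon|>K$. Summing (14) over $i$ proves the claim.

(4) The midpoint is a zero by symmetry. By (14) and (15), the derivative there is negative for small $\gamma$.

Finally, let $A=\{\pm e_1,\dots,\pm e_d\}$. By symmetry, $V_\gamma(0)=0$ and the Jacobian at $0$ is a multiple of the identity. By (14), this multiple has the sign of $(d-1)\psi'(0)+R(1/\gamma)$. For $\beta<1$, this quantity tends to $(d-1)\psi'(0)$, which is negative when $d\ge2$. For $\psi(u)=-c_0u$, it tends to $c_0(\alpha+1-d)$, which is negative when $d\ge3$. □
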